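# The Advice Taker, by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Michael's theorem that an efficient, probably approximately conformant advice taker exists, given an oracle for grounded extensions. Our advice taker proposes a minimal set of rule instances that covers a fixed share of the remaining candidate knowledge bases. Every objection then reveals a new rule or eliminates that share. We also show that the advice taker of the original proof sketch need not converge.

## 1 Introduction

*The advice taker is a proposed program for solving problems by manipulating sentences in formal languages.* — McCarthy, 1959

Michael [2017] turned McCarthy's [1959] proposal into a learning problem. A machine presents its arguments in a random context, and an advice giver, who holds a prioritized knowledge base, accepts them or raises one objection. The main result, Theorem 8.1 of that paper, says that the machine can efficiently learn to be accepted, given unit-time access to an oracle for grounded extensions.

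The published proof is a two-sentence sketch, in which the machine adopts each advised rule with top priority until a long run of acceptances occurs. It gives no bound on the number of objections, and that number can be infinite for a knowledge base of five rules. Later work develops the protocol [Michael, 2019] and evaluates it empirically [Markos *et al.*, 2022], but we know of no complete proof of the theorem.

In this work we *(i)* bound the number of objections, for a different advice taker, by one minimality argument; *(ii)* implement that advice taker with the oracle; and *(iii)* show why the original construction has to be replaced.

### 1.1 Overview

Section 2 recalls the model, and Sections 3–4 contain the proof. It covers rules with variables, cyclic dependencies and priorities, and any way of choosing among the permitted objections. The bound on objections needs no analysis of how priorities evolve. It uses just one fact about argumentation: a grounded extension defends its members.

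The plan is that of the halving algorithm [Barzdin and Freivalds, 1972; Littlestone, 1988]. Hayashi *et al.* [1998] characterize learnability in several query models by the existence of a query that eliminates a fraction of the candidates whatever the answer. Our contribution is such a query for Michael's protocol. The passage to a probabilistic guarantee is Angluin's [1988].

As in the original theorem, efficiency is relative to the oracle, and we use that oracle heavily. Section 5, which the proof does not depend on, shows that this is unavoidable if pseudorandom functions exist.

## 2 The Advice Giver and Its Feedback

*All behaviors must be representable in the system.* — McCarthy, 1959

The definitions below are Michael's [2017].

A ***context*** $x$ is a finite set of variable-free literals. A ***rule*** $\varphi\rightsquigarrow\tau$ has a body $\varphi$ of literals and of queries to a fixed Prolog program $\pi$. Its head $\tau$ is a literal or an action, whose variables appear in $\varphi$. An ***instance*** replaces the variables by constants, and is labeled by the rule it comes from. Complementary literals ***conflict***, as do instances with such heads and the rules they come from.

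A ***knowledge base*** is a finite set of rules with an irreflexive, antisymmetric priority relation on conflicting rules, which instances inherit. It is ***totally-prioritized*** if every conflicting pair is ordered.

A ***derivation*** in $x$ is a finite, singly-rooted, acyclic hypergraph on distinct variable-free terms. Its leaves are literals of $x$ or true queries. Every other vertex is obtained from its children by exactly one instance, and the instance at the root is the ***crown***. A derivation $d$ ***rebuts*** another on its instance $\rho$ if the root of $d$ conflicts with the head of $\rho$, and either $d$ is a single literal of $x$ or $\rho$ lacks priority over the crown of $d$.

Among the derivations in $x$ under a knowledge base $\kappa$, a set ***defends*** a derivation if it rebuts all rebutters of that derivation. The ***grounded extension*** $e_\kappa(x)$ is the least fixed point of the map taking a set to the derivations it defends.

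An ***elaboration theory*** $t$ maps each context $x$ to a subset $t(x)$ of the set $\mathcal D$ of all derivations, where $\mathcal D$ does not depend on $x$. An instance is ***applicable*** in $t(x)$ if each of its body terms is a literal of $x$, a true query, or the head of an instance occurring in $t(x)$.

A ***feedback function*** for $\kappa$ answers $t(x)$ with the first available kind of advice below, choosing arbitrarily within that kind [Michael, 2017, Figure 1].

- **F1.** A rule outside $\kappa$ with an instance occurring in $t(x)$.
- **F2.** A rule with an instance that occurs in $e_\kappa(x)$ and is applicable in $t(x)$, but does not occur in $t(x)$.
- **F3.** A derivation $d$ in $x$ under $\kappa$ that rebuts a member of $t(x)$ and is not rebutted by $e_\kappa(x)$.
- **F4.** Acceptance.

We call F1–F3 ***objections***. We write $n$ for a bound on the size of contexts, and $s$ for the representation size of the feedback function, which includes $\kappa$.

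**Definition 2.1 (Efficient PAC Advice Takers).** *In each cycle a context is drawn independently from an unknown distribution, and the advice taker elaborates it and receives advice. The advice taker is **probably approximately conformant (PAC)** for a class of feedback functions if, for every member of the class, every distribution, and all given $\delta,\varepsilon\in(0,1]$, it halts and, with probability at least $1-\delta$, returns a theory that is accepted with probability at least $1-\varepsilon$. It is **efficient** if it runs in time polynomial in $1/\delta,1/\varepsilon,n,s$.*

The ***network*** of $\kappa$ on $x$ is the set of instances fired by forward chaining from $x$, ignoring conflicts. Michael specifies the oracle by reference to his Theorem 7.1, in which networks are finite and calls to $\pi$ take unit time. We keep both conventions. A network can be exponentially large, so oracle outputs and elaborations are necessarily consulted on demand rather than copied out.

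## 3 What Should the Advice Taker Propose?

*The machine must have or evolve concepts of partial success [...]* — McCarthy, 1959

Advice F2 says that a proposal omits something. Advice F3 says that it omits nothing but contains too much. A proposal that is only just large enough for many candidates makes both answers informative.

The advice taker keeps a set $R$ of disclosed rules, an integer $b$, and a set $V\subseteq\{0,1\}^b$ of ***candidates***. Each string encodes a knowledge base, with malformed strings encoding the empty one. Initially $R=\emptyset$, $b=0$, and $V=\{0,1\}^0$. Whenever $V$ becomes empty, $b$ increases by one and $V$ is reset to $\{0,1\}^b$.

Given a context $x$, let $E_c$ be the set of instances of rules in $R$ that occur in $e_c(x)$. A set of instances ***covers*** $c$ if it contains $E_c$. Put $q=|R|+1$, and choose by a fixed rule

> an inclusion-minimal set $T$ that covers at least $|V|/q$ candidates.

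Such a set exists among the finitely many unions of the sets $E_c$.

To present $T$, apply forward chaining from $x$ using only instances in $T$. Let $t(x)$ contain all derivations in $x$ whose instances lie in $T$. An instance that closes a cycle may fire and yet occur in none of these. For each such instance, include also the one-step derivation of its head from its body, which belongs to $\mathcal D$. Thus:

$$\text{only members of } T \text{ occur in } t(x), \text{ and every applicable member does.}\tag{1}$$

The advice is integrated as in Figure 1.

> **If** F2 names a rule outside $R$: add it to $R$.
>
> **If** F2 names a rule in $R$: delete the candidates that $T$ covers.
>
> **If** F3 offers $d$: for $r\in R$, let $T_r$ be the set of instances of $r$ in $T$ whose head conflicts with the root of $d$. Keep only the candidates covered by $T\setminus T_r$ for some $r$ with $T_r\neq\emptyset$.
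>
> **If** the elaboration is accepted: change nothing.

Figure 1: Integration of Advice by Elimination.

**Theorem 3.1 (Few Objections).** *Against any feedback function for any $\kappa$, and on any sequence of contexts, this advice taker receives at most $M=s+(s+1)^3$ objections.*

*Proof.* Only rules of $\kappa$ enter $R$. Hence F1 never occurs, at most $s$ objections enlarge $R$, and $q\le s+1$. We claim that every other objection deletes at least $|V|/q$ candidates and does not delete $\kappa$.

*Suppose F2 names a rule in $R$.* At least $|V|/q$ candidates are deleted, by the choice of $T$. The instance that justifies the advice lies in $E_\kappa$ and, by (1), outside $T$. So $T$ does not cover $\kappa$.

*Suppose F3 offers $d$.* By minimality, each set $T\setminus T_r$ with $T_r\ne\emptyset$ covers fewer than $|V|/q$ candidates. There are at most $q-1$ such sets, so at least $|V|/q$ candidates are deleted.

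To see that $\kappa$ is kept, note first that every instance occurring in $e_\kappa(x)$ occurs in $t(x)$. Otherwise a lowest missing instance in some derivation would be applicable, and F2 would have taken precedence. So $E_\kappa\subseteq T$.

Now $d$ rebuts a member of $t(x)$ on an instance of some $r\in R$, so $T_r\ne\emptyset$. All members of $T_r$ have the same rule and head, so $d$ rebuts every derivation that contains one. No such derivation belongs to $e_\kappa(x)$, which defends its members and does not rebut $d$. Hence $E_\kappa\subseteq T\setminus T_r$, proving the claim.

It follows that $b$ never exceeds the length of the encoding of $\kappa$, so $b\le s$. For a fixed $b$, every $s+1$ deleting objections at least halve $|V|$, so there are at most $(s+1)(b+1)$ of them. Summing over $b=0,\dots,s$ gives the bound. $\square$

Acceptance has its intended meaning here. If F2 is unavailable, then $e_\kappa(x)\subseteq t(x)$ by the argument above. If F3 is also unavailable, then $e_\kappa(x)$ defends, and hence contains, every member of $t(x)$ that is a derivation in $x$. The added one-step derivations have no new conclusions. An accepted elaboration therefore yields exactly the advice giver's inferences and actions.

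## 4 An Efficient Advice Taker

*The system must be able to create subroutines which can be included in procedures as units.* — McCarthy, 1959

It remains to carry out the construction with the oracle. We first check that the sets $E_c$ can be computed. The method is the alternating fixpoint of Van Gelder [1993], in the argumentative form found in Dung [1995].

**Lemma 4.1 (Instances of a Grounded Extension).** *Given $c$, $x$, and their network $N$, the instances occurring in $e_c(x)$ can be listed in polynomial time.*

*Proof.* For $S\subseteq N$, let $D(S)$ be the set of derivations in $x$ with all their instances in $S$. Let $C(S)$ be the set of their crowns. By passing to subderivations, this is also the set of instances occurring in $D(S)$. An instance $\rho\in S$ lies in $C(S)$ exactly when forward chaining through $S$ reaches its body without using its head. So $C(S)$ is computable in polynomial time.

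Let $U(S)$ consist of the instances in $N$ whose head conflicts with no literal of $x$, and that have priority over every conflicting member of $C(S)$. The derivations not rebutted by $D(S)$ are exactly $D(U(S))$. Applying this twice, those defended by $D(S)$ are exactly $D(U(U(S)))$.

Since $U$ reverses inclusion, the sets $S_0=\emptyset$ and $S_{i+1}=U(U(S_i))$ increase, and reach a limit $S^*$ within $|N|$ steps. Members of $D(\emptyset)$ cannot be rebutted, so by induction $D(S_i)\subseteq e_c(x)$ for all $i$. As $D(S^*)$ is a fixed point, it equals $e_c(x)$. Return $C(S^*)$. $\square$

We use one external result, the standard EXPTIME-hardness of Datalog [Dantsin *et al.*, 2001]:

> For every language $L$ decidable in time $2^{\mathrm{poly}}$, one can compute from a string $u$, in polynomial time, a function-free and negation-free logic program $P_u$ and a variable-free atom $g_u$, such that $u\in L$ exactly when $P_u$ entails $g_u$.

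By adding a domain predicate, we may assume that every head variable appears in the body of its rule.

**Lemma 4.2 (Implementation).** *With the oracle, the advice taker of Section 3 can integrate each piece of advice, and supply any requested bit of the network describing its elaboration, in time polynomial in $n$ and $s$.*

*Proof.* The advice taker stores only a log of the objections and their contexts, keeping just the root of $d$ for F3. The log has at most $M$ entries and determines $R$, $b$, and $V$. Integration appends an entry.

The elaboration $t(x)$ is described by the list of members of $T$ that fire, followed by an end marker. Let $L$ be the language of triples $(\text{log},x,j)$ for which bit $j$ of this list is $1$. To decide $L$, replay the log and then process $x$. At each step, compute every $E_c$ by Lemma 4.1. Obtain $T$ from $\bigcup_c E_c$ by discarding, in lexicographic order, each instance whose removal leaves at least $|V|/q$ candidates covered.

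A call to $\pi$ that takes bounded time can return only its arguments or constants of bounded length. Hence the network of $c$ on $x$ has constants of polynomial length, and can be listed in time $2^{\mathrm{poly}(|c|+|x|)}$. These two properties are all that we need of $\pi$. The first gives the log polynomial length. The second puts $L$ in EXPTIME, since there are at most $2^b$ candidates and $b$ is at most the number of log entries.

Given a triple $u$, take the facts of $P_u$ as a context and its rules as a knowledge base. Nothing conflicts, so the grounded extension contains every derivation. One oracle call therefore tells whether $g_u$ is derived, that is, whether $u\in L$. $\square$

One might instead read "unit time" as an accounting convention, which charges one unit for any call to a linked Prolog program and for any constant. Lemma 4.2 is then immediate: link a program that decides $L$ to a one-rule knowledge base that queries it.

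**Theorem 4.3 (Existence of an Efficient PAC Advice Taker; Michael's Theorem 8.1).** *Assume unit-time access to the oracle for grounded extensions. For every fixed $\pi$ and every class of feedback functions for totally-prioritized knowledge bases, there is an efficient PAC advice taker.*

*Proof.* The theory changes only after an objection. Stop and return the $j$-th theory once it has been accepted

$$m_j=\left\lceil \frac1\varepsilon\ln\frac{j(j+1)}{\delta}\right\rceil$$

times in a row. Conditional on the past, a theory that is rejected with probability more than $\varepsilon$ passes this test with probability at most $(1-\varepsilon)^{m_j}\le\delta/(j(j+1))$. These bounds sum to $\delta$.

By Theorem 3.1, the process stops within $(M+1)m_{M+1}=O\big(s^3\varepsilon^{-1}\log(2s/\delta)\big)$ cycles. Lemma 4.2 bounds the cost of each cycle. $\square$

The bound on cycles uses no assumption about $\pi$. If $\pi$ allows forward chaining to run forever, which is outside the setting of Michael's Theorem 7.1, that bound still holds, but we make no claim about running time.

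## 5 Could the Advice Taker Do with Less?

*[...] the improving mechanism should be improvable.* — McCarthy, 1959

The advice taker in Michael's sketch always returns the grounded extension of its own knowledge base. Ours returns other subsets of $\mathcal D$, as his Definition 4.1 permits. This freedom is needed.

Let $\top$ be a true query, let the context always be empty, and consider the rules

$$r_1:\top\rightsquigarrow a,\quad r_2:a\rightsquigarrow p,\quad r_3:p\rightsquigarrow a,\quad r_4:\top\rightsquigarrow w,\quad r_5:w\rightsquigarrow p.$$

Nothing conflicts, and all five rules occur in the grounded extension, with $r_3$ occurring in $\top\rightsquigarrow w\rightsquigarrow p\rightsquigarrow a$. By acyclicity, however, $r_3$ occurs in no derivation in the empty context built from $r_1,r_2,r_3$ alone.

Let the advice giver always name the first eligible rule, in a fixed order of all rules that begins with $r_1,r_2,r_3$. Starting from an empty knowledge base, the advice taker of the sketch is told $r_1$, then $r_2$, and then $r_3$ forever. No other policy for revising its knowledge base repairs this.

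**Theorem 5.1 (Grounded Extensions Do Not Suffice).** *No efficient advice taker that returns only derivations in the current context is PAC for these feedback functions, as $w$ ranges over names.*

*Proof.* Choose $w$ uniformly among $2^k$ fresh names of length $O(k)$, so that $s=O(k)$. Consider the following reply, which does not depend on $w$. If a rule other than $r_1,r_2,r_3$ occurs in $t(x)$, name the first such rule under F1. Otherwise, name under F2 the first of $r_1,r_2,r_3$ that does not occur. There is one, since $r_3$ cannot occur.

This is the actual reply unless the rule named under F1 is $r_4$ or $r_5$, which holds for at most one $w$ per cycle. After at most $m$ cycles, the returned theory is therefore accepted with probability at most $(m+1)2^{-k}$. For $\delta=\varepsilon=1/2$ this probability must be at least $1/4$, so $m$ is exponential in $k$. $\square$

Our advice taker also asks the oracle for exponential-time computations even when the target has no variables. The Appendix shows that, under a standard assumption, polynomial-time computations would not be enough.

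**Theorem 5.2 (Necessity of the Oracle).** *If pseudorandom functions exist, then no advice taker that runs and evaluates its theories in polynomial time without the oracle is PAC for all feedback functions for variable-free, totally-prioritized knowledge bases. Evaluation here includes listing the instances that occur in an elaboration.*

## 6 Conclusions

Michael's theorem follows from proposing a minimal cover: an objection to an omission eliminates the covered candidates, and an objection to an excess leaves few candidates by minimality. The result is an existence theorem relative to a powerful oracle. Theorem 5.2 indicates that a practical guarantee must restrict either the knowledge bases or the advice giver's choice of objection.

## A Proof of Theorem 5.2

The use of pseudorandom functions against learners goes back to Valiant [1984] and Goldreich *et al.* [1986]. Let $h:\{0,1\}^k\to\{0,1\}^k$ be drawn from a pseudorandom family. Thus $h$ has a polynomial-size circuit, and no polynomial-time algorithm that queries it can distinguish it from a random function with non-negligible advantage. A context encodes a uniformly random $k$-bit string $x$ by $k$ literals.

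**The knowledge base.** For each $i\le k$, take four *public* rules, in increasing priority:

$$\top\rightsquigarrow z_i,\qquad c_i\rightsquigarrow\neg z_i,\qquad \top\rightsquigarrow c_i,\qquad \top\rightsquigarrow\neg c_i.$$

Above them place *hidden* rules, each mentioning a random $k$-bit name $w$. The first is $\top\rightsquigarrow w$, and the second, of higher priority, is $w\rightsquigarrow\neg w$. The rest have $w$ in their bodies. They evaluate a monotone circuit on the context literals, with fresh names for its gates, and derive $c_i$ exactly when $h_i(x)=1$.

**Its grounded extension.** The derivation $\top\rightsquigarrow w\rightsquigarrow\neg w$ rebuts every derivation that uses $w$, and is its own only rebutter. So no hidden rule occurs in $e_\kappa(x)$. Write $d_i$ for $\top\rightsquigarrow c_i\rightsquigarrow\neg z_i$.

- If $h_i(x)=0$, then $\top\rightsquigarrow\neg c_i$ is unrebutted and defends $\top\rightsquigarrow z_i$. Exactly these two of the four public rules occur in $e_\kappa(x)$.
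- If $h_i(x)=1$, then a hidden derivation of $c_i$, which $e_\kappa(x)$ does not rebut, rebuts $\top\rightsquigarrow\neg c_i$. The latter is thus neither in $e_\kappa(x)$ nor rebutted by it, and the same follows for $d_i$. None of the four public rules occurs in $e_\kappa(x)$.

**The advice.** Call a cycle a *hit* if $\top\rightsquigarrow z_i$ occurs in $t(x)$ for exactly those $i$ with $h_i(x)=0$. In any other cycle, consider the following reply.

1. Name under F1 the first non-public rule in $t(x)$, if there is one.
2. Otherwise, name under F2 the first rule of $e_\kappa(x)$ missing from $t(x)$, if there is one.
3. Otherwise, $\top\rightsquigarrow z_i$ occurs for some $i$ with $h_i(x)=1$. Offer the first such $d_i$ under F3.

This reply depends only on $t(x)$ and $h(x)$. It is legal unless step 1 names a hidden rule. Let the advice giver use it whenever it is legal, and the first legal advice in all other cases.

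**The distinguisher.** Suppose that an advice taker as in the theorem exists. Using queries to $h$, run it against these replies with $\delta=\varepsilon=1/2$, and then run one more cycle with its returned theory. Enforce its polynomial time bound throughout, and stop at the first hit.

The simulation is independent of $w$, so it departs from the real interaction with probability at most $\mathrm{poly}(k)2^{-k}$. In the real interaction the last cycle is accepted with probability at least $1/4$, and every accepted cycle is a hit. The simulation therefore produces a hit with probability at least $1/4-o(1)$.

If $h$ is instead a random function, the contexts are distinct with probability $1-o(1)$, and each new context gives a hit with probability $2^{-k}$. A hit then has probability $o(1)$. This distinguishes the two cases, contradicting pseudorandomness. $\square$
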